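# CRIL: Convex Ranking Using Interval Labeled Data in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an online algorithm, CRIL, that learns to rank from interval labels when the ranks are separated by arbitrary nested polytopes. Its core is an online learner for intersections of $k$ halfspaces with arbitrary real coefficients over bounded integer inputs. It needs no margin and no distributional assumption. On $\{0,1\}^d$ with $k=\mathrm{poly}(d)$, its number of mistakes and its time per trial are both $2^{O(d^{2/3}\log d)}$. They remain $2^{o(d)}$ whenever $\log k=o(d/\log^2 d)$. We then bound the loss of CRIL, both when an ideal ranker exists and in the general case.

## 1 Introduction

In ranking, or ordinal classification, the labels form an ordered scale, such as the grades of a product. The usual model compares one linear score with a list of thresholds. Crammer & Singer (2001) learn this model online with a Perceptron update. An annotator may be able to give only a range of grades. Antoniuk et al. (2016) study such interval labels in the batch setting, and Manwani (2018) gives the online algorithm PRIL for them.

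The mistake bound of PRIL assumes a margin and parallel boundaries. For a single hyperplane over integer inputs, the margin can be removed at polynomial cost (Maass & Turán, 1994). Parallelism is much harder to remove. Suppose an item goes through a sequence of linear tests, and its rank is the first test that it fails. An exact label tells us which test failed, so each test can be learned separately. The interval "anything below the top rank" hides this. Interval labels therefore lead to the long-standing problem of learning an intersection of halfspaces.

Polynomial kernels learn such intersections online when there is a good margin (Klivans & Servedio, 2008). However, even two halfspaces on $\{0,1\}^d$ can require degree $\Omega(d)$ (Sherstov, 2013). Recent progress concerns independent samples from a fixed distribution. Alman et al. (2026) learn functions of $k$ halfspaces in time $2^{\sqrt d(\log d)^{O(k)}}$, and the preprint arXiv:2612.19653 obtains $2^{O(\sqrt d)}$ for an intersection of two. The preprint arXiv:2612.42369 treats agnostic learning of compositions of halfspaces in subexponential time. Patel & Vempala (2026) learn polyhedra with margin $\gamma$ in time roughly $\exp(O(\sqrt{d\log(1/\gamma)\log k}))$, but on the cube $\log(1/\gamma)$ can be of order $d\log d$. Batch algorithms do not in general yield online ones: if one-way functions exist, efficient online learning is strictly harder (Blum, 1994).

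In this paper, we learn intersections of polynomially many arbitrary halfspaces on the cube online, against an adaptive adversary, with $2^{\tilde O(d^{2/3})}$ mistakes and time. To our knowledge, no bound of the form $2^{d^{1-\Omega(1)}}$ was known for this problem. Under lattice assumptions, a polynomial bound is impossible (Klivans & Sherstov, 2009).

The proof borrows several ideas. Guessing a few negative examples that violate the same facet, and then sampling a consistent halfspace, is the method of Patel & Vempala (2026). Trading many mistakes of one kind for few of the other goes back to Helmbold et al. (2000). Counting sums of integer points to avoid a margin appears in Kane et al. (2017). We also use Ruzsa's disjoint translates argument and multiplicative weights. The new step is a dichotomy for an adversarially ordered stream: either we can create a margin on part of its future, or we can pass to a substream whose sumset is much smaller.

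Section 2 describes the problem. Section 3 presents and analyzes the learner for one polytope. Section 4 builds CRIL from it, and Section 5 concludes.

## 2 Polyhedral Ordinal Classification using Interval Labeled Data

Let $d\ge2$ and $Q\ge1$ be integers. The instance space is
$$\mathcal X=\{x\in\mathbb Z^d:\ \|x\|_\infty\le Q,\ x_d=1\},$$
where the last coordinate supplies the offset. Put $\beta=2dQ+1$. Sums of at most $d$ points of $\mathcal X$ take at most $\beta^d$ values.

A *$k$-polytope* is the intersection of $\mathcal X$ with at most $k$ open or closed halfspaces with real coefficients. We may assume $k\le\beta^d$, since one halfspace per excluded point suffices. A *$k$-polyhedral ranker* with ranks $1,\dots,K$ has the form
$$h(x)=1+\sum_{j=1}^{K-1}\mathbb I_{\{x\in\mathcal P_j\}},$$
where $\mathcal P_1\supseteq\dots\supseteq\mathcal P_{K-1}$ are $k$-polytopes. The linear model has $k=1$, and sequential tests have $k\le K-1$. Thresholding a concave score with $k$ linear pieces gives another example.

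At trial $t$ the learner sees $x^t$, predicts $\hat y^t$, and receives an interval $[y_l^t,y_r^t]$. It suffers the interval insensitive loss
$$L^t(\hat y^t)=\max\{0,\ y_l^t-\hat y^t,\ \hat y^t-y_r^t\}.$$

We use the following standard normalization. Let $W=(dQ)^d$ and $B=\lceil\log_2(4dQW)\rceil$.

**Lemma 1 (Bounded Weights).** *Every halfspace has a vector $u$ with $\|u\|_\infty\le W$ such that $u\cdot x\ge1$ for the points of $\mathcal X$ inside it and $u\cdot x\le-1$ for the others.*

*Proof.* Since $\mathcal X$ is finite, shifting the offset and rescaling shows that these inequalities are feasible. Since $\mathcal X$ spans $\mathbb R^d$, the feasible set has a vertex. By Cramer's rule, its entries are at most $d!\,Q^d\le W$ in absolute value. ∎

We call these vectors the *facets* of the polytope. A point $x$ *violates* $u$ if $u\cdot x\le-1$.

## 3 Online Learning of a Polytope

In this section the label of $x$ is $+1$ if $x$ lies in an unknown $k$-polytope, and $-1$ otherwise. We use the parameters
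$$\kappa=\max\{1,\lceil\log_\beta k\rceil\},\qquad g=\lceil(d\kappa^2)^{1/3}\rceil,\qquad s=\lceil(d^2\kappa)^{1/3}\rceil .$$
They satisfy $\kappa\le g\le s\le d$. All constants in $O(\cdot)$ are absolute.

The learner stores the examples on which it errs. The stored positive examples define
$$C=\{w:\ \|w\|_\infty\le2W,\ w\cdot x\ge0\text{ for every stored positive }x\}.$$
This set contains the cube of side $1/(dQ)$ centered at each facet, because moving from the center within that cube changes any $w\cdot x$ by at most $1/2$. We call a polyhedron $G$ *alive* if $G\cap C$ contains an axis-parallel cube of that side. In that case
$$(dQ)^{-d}\le\operatorname{vol}(G\cap C)\le2^{dB}(dQ)^{-d}.\tag{1}$$

A stored negative example violates some facet, but we do not know which. These examples are given, in their order of arrival, to a randomized procedure called the *scout*. At any moment the scout holds either a polyhedron $G$ or nothing. It never looks at $C$.

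**Algorithm 1: Polytope learner.** The threshold $\theta$ and the sample size $\nu$ are fixed in the proof of Theorem 1.

1. At the start and after every mistake, discard all previously drawn vectors and repeat the following $\nu$ times. Run a fresh scout on the stored negative examples. If it ends up holding an alive $G$, draw a nearly uniform $w\in G\cap C$.
2. Given $x$, predict $-1$ if at least $2\theta\nu$ of the drawn vectors have $w\cdot x<0$. Otherwise predict $+1$.
3. On a mistake, store $x$ with its label.

### 3.1 The Scout

The scout first guesses a set $Z$ of points on which some facet $u$ is small. Then $u$ varies little on translates of
$$D(Z)=\operatorname{conv}(\{0\}\cup Z\cup-Z).$$
If few dilated translates cover the later examples, one of them contains violators of $u$ with a usable margin. Otherwise, the scout restricts the stream to one translate and starts again. This shrinks the sumset of the stream, so it cannot happen often.

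The remaining parameters are
$$b=\lceil d/g\rceil,\quad J=\lceil d/s\rceil,\quad\lambda=8bJ,\quad A=\beta^3,\quad H=kBbA,\quad N=4b(2kH)^b,$$
$$\varepsilon=\frac1{24kA\beta^{2g}},\qquad n=\varepsilon^{-2},\qquad\delta=\frac1{8bn},\qquad M_\ell=\frac{8BJ\beta^s}{\delta}\Big(\frac{2H}{\varepsilon}\Big)^{J-\ell}.$$
We have $b,J\le d$, $b\kappa=O(s)$ and $Jg=O(s)$. Hence $H$, $1/\varepsilon$, $n$ and $1/\delta$ are $\beta^{O(g)}$, while $N$ and $M_0$ are $\beta^{O(s)}$. Since $B\le\beta^2$, we have $2kH\le\beta^{2d+6}$, and so
$$4N\le\beta^{3+d(2d+6)}\le\beta^{\beta^2}\le2^A.\tag{2}$$

A *stream of level $\ell$*, for $0\le\ell<J$, is a sequence of $M_\ell$ negative examples. We cut it into $H$ consecutive *windows* of length $m=M_\ell/H=2M_{\ell+1}/\varepsilon$. Points in windows and lists are counted with multiplicity. Given a finite set $Z$, we make two definitions.

- A window is *dense* for $Z$ if it has a point $y$ such that $y+2bD(Z)$ contains at least $\varepsilon m$ of its points.
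- The *cells* of a window are formed by scanning it in order. A point joins the cell of the earliest center $c$ for which it lies in $c+\lambda D(Z)$. If there is no such center, it becomes the center of a new cell.

A *candidate* is a random set $Z$ generated as follows. Choose $j$ uniformly from $\{0,\dots,b-1\}$, and choose windows $h_1,\dots,h_j$ independently and uniformly. If they are not strictly increasing, reset $j=0$. For each $i\le j$, draw a list $R_{h_i}$ of $n$ independent uniform points of window $h_i$, and a uniform entry $x_i$ of this list. Put
$$S_i=x_1+\dots+x_i,\qquad T_i=\Big\{y\in R_{h_i}:\ S_i-y\in\sum_{a<i}\operatorname{conv}(R_{h_a})\Big\},\qquad Z=\bigcup_{i\le j}T_i.\tag{3}$$
An empty sum of sets is $\{0\}$. The candidate is *ready* after window $h_j$, where $h_0=0$.

A ready candidate becomes *certified* once a later window has more than $\beta^s$ cells for it. Every candidate starts with weight 1. Its weight doubles after each window that follows its certification and is dense for it.

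**Algorithm 2: Scout at level $\ell$.** Generate $N$ independent candidates while reading the stream. Choose a window $h$ uniformly, and choose one of the following actions with probability $1/2$ each.

- **Finish.** Choose uniformly a candidate $Z$, a scale $\sigma\in\{1,2,4,\dots,2^{B-1}\}$, a cell number $c\le\beta^s$ and a size $m'\le m$. Then choose $J+1$ independent uniform indices in $\{1,\dots,m'\}$. At the start of window $h$, set
$$G=\{w:\ |w\cdot z|\le2b\sigma\text{ for all }z\in Z\}.$$
Whenever a point $y$ of cell $c$ arrives whose position within that cell is a chosen index, add the constraint $w\cdot y\le0$ to $G$.
- **Descend.** At the start of window $h$, choose a candidate $Z$ with probability proportional to its weight. Let $y$ be the point at a uniformly chosen position of the window. Run a fresh scout at level $\ell+1$ on the next $M_{\ell+1}$ points of the window that lie in $y+4bD(Z)$, and hold whatever it holds.

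The scout quits if Finish picks a candidate that is not ready, or if Descend picks one that is not certified or would reach level $J$. Algorithm 1 starts it at level 0, where it reads at most $M_0$ points.

What the scout holds depends only on its coins and the points already read. All its membership tests are linear programs, so it runs in time $\beta^{O(s)}$.

### 3.2 Analysis

We first show that useful candidates can be guessed. Call a candidate $Z$ *good* if there are a facet $u$ and a scale $\sigma\in\{1,2,4,\dots,2^{B-1}\}$ such that:

- $|u\cdot z|\le b\sigma$ for all $z\in Z$;
- after $Z$ is ready there are $A$ windows, each of which is dense for $Z$ and has at least $\delta m$ points with $u\cdot x\le-\sigma/2$.

**Lemma 2 (Good Candidates).** *For every stream, a candidate is good with probability at least $2/N$.*

*Proof.* For each window, choose a facet $u$ violated by at least $m/k$ of its points. Let $\sigma\ge1$ be the least power of two such that at most $\delta m$ of its points have $u\cdot x<-\sigma$. Since $|u\cdot x|\le dQW$, we have $\sigma\le2^{B-1}$. At least $\delta m$ points have $u\cdot x\le-\sigma/2$. This follows from minimality if $\sigma>1$, and from $\delta\le1/k$ if $\sigma=1$. Some pair $(u,\sigma)$ is shared by at least $H/(kB)=bA$ windows. We fix this pair and call these windows *matching*.

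*An ideal process.* Draw the list $R_h$ in advance for every matching window. For $i=1,\dots,b$, let $Z_{i-1}=T_1\cup\dots\cup T_{i-1}$ and inspect the next $A$ matching windows after $h_{i-1}$. If all are dense for $Z_{i-1}$, *stop* and output $Z_{i-1}$. Otherwise let $h_i$ be the first that is not. *Abort* unless $R_{h_i}$ has these properties:

1. No entry has $u\cdot y<-\sigma$.
2. At least $n/(2k)$ entries violate $u$.
3. For each entry $y$, at most $3\varepsilon n$ entries lie in $y+2bD(Z_{i-1})$.

If they hold, choose $x_i$ uniformly among the violating entries, and define $S_i,T_i$ by (3).

Any output is good. Indeed, each $y\in T_i$ has $u\cdot y\ge-\sigma$, and (3) gives
$$u\cdot y\le u\cdot S_i+(i-1)\sigma\le b\sigma.$$

The list $R_{h_i}$ is independent of the history that selected $h_i$, and window $h_i$ is not dense for $Z_{i-1}$. By Chernoff bounds, step $i$ aborts with probability at most
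$$n\delta+e^{-n/(8k)}+ne^{-\varepsilon n/3}\le\frac1{4b}.$$
Thus the process aborts with probability at most $1/4$.

*Counting complete runs.* Fix all the lists. Consider a run that completes all $b$ steps without stopping or aborting. Let $E_i$ be a maximal subset of $T_i$ whose pairwise differences lie outside $2bD(Z_{i-1})$. Maximality and property 3 give $|T_i|\le3\varepsilon n|E_i|$.

The sums $e_1+\dots+e_b$ with $e_i\in E_i$ are all distinct. To see this, suppose two choices have the same sum, and let $i$ be the last index where they differ. Then
$$e_i-e_i'=\sum_{a<i}(e_a'-e_a)\in2bD(Z_{i-1}),$$
which is impossible. Hence $\prod_i|E_i|\le\beta^d$, and
$$\prod_{i=1}^b|T_i|\le(3\varepsilon n)^b\beta^d.\tag{4}$$

Now fix $h_1,\dots,h_b$ and $S_b$. These determine $T_b$, which contains the entry $x_b$. Guess that entry uniformly from $T_b$. The guess determines $S_{b-1}$ and $T_{b-1}$, so we can continue backwards. Each complete run with these data is produced with probability $1/\prod_i|T_i|$. These probabilities sum to at most 1, so by (4) there are at most $(3\varepsilon n)^b\beta^d$ such runs.

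There are at most $A^b$ choices of windows and $\beta^d$ choices of $S_b$. By property 2, the ideal process follows any given complete run with probability at most $(2k/n)^b$. Since $d\le bg$, the probability of a complete run is at most
$$A^b\beta^{2d}(6k\varepsilon)^b\le(6kA\varepsilon\beta^{2g})^b\le1/4.$$
So the ideal process outputs a good set with probability at least $1/2$.

*Comparison with a real candidate.* An output is specified by $j<b$, the windows $h_1,\dots,h_j$, their lists and the chosen entries. The real generator picks this $j$ and these windows with probability $b^{-1}H^{-j}$. It draws the lists from the same law. It picks each entry with probability $1/n$, compared with at most $2k/n$ in the ideal process. Hence it gives a good candidate with probability at least $\frac12b^{-1}(2kH)^{-b}=2/N$. ∎

For the next two lemmas, fix negative examples $x^1,\dots,x^{M_0}$ and sets $C_1\supseteq\dots\supseteq C_{M_0}$, each a possible value of $C$. Every stream below is a subsequence of these examples. We say that the scout *hits* if, for some $t$, the polyhedron $G$ held just before $x^t$ is alive for $C_t$ and
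$$\Pr_{w\sim\mathrm{Unif}(G\cap C_t)}[w\cdot x^t<0]\ge f,\qquad\text{where } f=(32\lambda b)^{-s}=\beta^{-O(s)}.$$

**Lemma 3 (Few Cells).** *Fix the $N$ candidates. Suppose that one of them is good, and that the first of its $A$ windows has at most $\beta^s$ cells for it. Then Finish hits with probability at least $\beta^{-O(s)}$.*

*Proof.* Let $Z,u,\sigma$ be as in the definition of a good candidate. Call $x$ *deep* if $u\cdot x\le-\sigma/2$. In the given window, cells whose fraction of deep points is below $\delta/2$ hold at most $\delta m/2$ deep points in total. So some cell has deep fraction at least $\delta/2$ and at least $\delta m/(2\beta^s)\ge4BJ$ deep points. With probability at least $(NHB\beta^sm)^{-1}$, the scout picks $Z$, this window, $\sigma$, this cell and its size.

Split the deep points of the cell into $BJ+1$ consecutive groups of nearly equal size. Each group is at least a $\delta/(8BJ)$ fraction of the cell. Take any $y_0$ in the first group, and let
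$$G_0=\{w:\ w\cdot y_0\le0,\ |w\cdot z|\le2b\sigma\text{ for all }z\in Z\}.$$
The other groups form $B$ consecutive blocks of $J$ groups. The set $G_0$ contains the cube around $u$. By (1), there is a block during which $\operatorname{vol}(G_0\cap C_t)$ falls by a factor of at most $2^d$.

Take any $y_1,\dots,y_J$, one from each group of that block, arriving at times $t_1<\dots<t_J$. The scout's indices select $y_0,\dots,y_J$ of this kind with probability at least
$$\big(\delta/(8BJ)\big)^{J+1}=\beta^{-O(Jg)}=\beta^{-O(s)}.$$
Let $G_i=G_{i-1}\cap\{w:w\cdot y_i\le0\}$. Each $G_i$ contains the cube around $u$, so it is alive. The scout holds $G_{i-1}$ just before $y_i$. Put
$$f_i=\frac{\operatorname{vol}(G_i\cap C_{t_i})}{\operatorname{vol}(G_{i-1}\cap C_{t_i})}.$$
It remains to show that some $f_i\ge f$. Since the sets $C_t$ decrease,
$$\operatorname{vol}(G_J\cap C_{t_J})\le f_1\cdots f_J\operatorname{vol}(G_0\cap C_{t_1}).\tag{5}$$

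Points of one cell differ by an element of $2\lambda D(Z)$. So every $w\in G_0$ has $w\cdot y_i\le4\lambda b\sigma$. With $\gamma=1/(16\lambda b)$, this gives
$$\big((1-\gamma)u+\gamma w\big)\cdot y_i\le-(1-\gamma)\sigma/2+\sigma/4<0.$$
Thus shrinking $G_0\cap C_{t_J}$ towards $u$ by the factor $\gamma$ gives a subset of $G_J\cap C_{t_J}$. By the choice of the block,
$$\operatorname{vol}(G_J\cap C_{t_J})\ge(\gamma/2)^d\operatorname{vol}(G_0\cap C_{t_1}).\tag{6}$$
Comparing (5) and (6), we get $\max_if_i\ge(\gamma/2)^{d/J}\ge(\gamma/2)^s=f$. ∎

Next we show that the case of many cells cannot keep recurring.

**Lemma 4 (Descent).** *The scout started at level 0 hits with probability at least $\beta^{-O(s)}$.*

*Proof.* For a stream $\Sigma$, let $r\Sigma$ be the set of sums of $r$ of its points, with repetition allowed. Call a stream of level $\ell$ *admissible* if
$$|(J-\ell)\Sigma|\le\beta^{s(J-\ell)}.$$
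The stream of level 0 is admissible because $|J\Sigma|\le\beta^d\le\beta^{sJ}$. Let $p_\ell$ be the least probability of a hit over admissible streams of level $\ell$, with $p_\ell=1$ if there are none.

Take such a stream $\Sigma$. By Lemma 2, some candidate is good with probability at least $1-e^{-2}>1/2$. Fix the candidates in this event. If Lemma 3 applies, Finish hits with probability at least $p_{\rm fin}=\beta^{-O(s)}$. It always applies when $\ell=J-1$, because then $\Sigma$ has at most $\beta^s$ distinct points.

Otherwise, the good candidate is certified by the first of its $A$ windows, and its weight doubles in each of the others. By (2), its final weight is at least $2^{A-1}\ge2N$.

Let $\pi_h$ be the fraction of the total weight, at the start of window $h$, on certified candidates for which that window is dense. The total weight starts at $N$ and is multiplied by $1+\pi_h$ in window $h$. Hence $\sum_h\pi_h\ge\ln2$. So with probability at least $(\ln2)/H$, Descend picks a certified $Z$ and a window that is dense for it.

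That window has at least $\varepsilon m$ points in one translate of $2bD(Z)$. With probability at least $\varepsilon/2$, the point $y$ is among the first $\varepsilon m/2$ of them. Then at least $\varepsilon m/2=M_{\ell+1}$ later points lie in $y+4bD(Z)$, so the new stream $\Sigma'$ has full length.

Any two elements of $(J-\ell-1)\Sigma'$ differ by an element of $8bJD(Z)=\lambda D(Z)$. Since $Z$ is certified, $\Sigma$ has more than $\beta^s$ centers whose pairwise differences lie outside $\lambda D(Z)$. The translates of $(J-\ell-1)\Sigma'$ by these centers are disjoint subsets of $(J-\ell)\Sigma$. Therefore
$$|(J-\ell-1)\Sigma'|\le\beta^{-s}|(J-\ell)\Sigma|,$$
and $\Sigma'$ is admissible.

We have shown that $p_{J-1}\ge p_{\rm fin}/4$ and, for $\ell<J-1$,
$$p_\ell\ge\frac14\min\Big\{p_{\rm fin},\ \frac{\varepsilon\ln2}{2H}\,p_{\ell+1}\Big\}.$$
It follows that $p_0\ge p_{\rm fin}\,\beta^{-O(Jg)}=\beta^{-O(s)}$. ∎

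To implement Algorithm 1 we use one published result, in its usual real arithmetic model (Dyer et al., 1991; Kannan et al., 1997). Suppose a rational polytope contains a given ball of radius $r$ and lies in a ball of radius $R$. Then we can sample from it, within total variation $\zeta$ of uniform, in time polynomial in its description length, $\log(R/r)$ and $1/\zeta$.

**Theorem 1.** *There is an integer*
$$M^*=\exp\!\big(O(d^{2/3}\kappa^{1/3}\log(dQ))\big)$$
*with the following property. Let $\eta\in(0,1/2]$, and let an arbitrarily long sequence in $\mathcal X$ be labeled by a $k$-polytope. With probability at least $1-\eta$, Algorithm 1 makes fewer than $M^*$ mistakes. This holds even if the adversary sees the current hypothesis. Each trial takes time $\exp(O(d^{2/3}\kappa^{1/3}\log(dQ)))\log(1/\eta)$.*

*Proof.* Given the stored examples, let $q(x)$ be the probability that a fresh scout ends with an alive $G$ and that an exactly uniform $w\in G\cap C$ has $w\cdot x<0$. Let $p=\beta^{-O(s)}$ be the lower bound of Lemma 4. Choose $\theta=\beta^{-cs}$, where the integer constant $c$ is large enough that $3\theta M_0<pf$. Put
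$$M^*=M_0(2+dB)/\theta,\qquad\nu=\lceil2\theta^{-2}\ln(2\beta^dM^*/\eta)\rceil .$$
A linear program decides whether $G$ is alive and finds the cube. We sample with $\zeta=\theta/2$. This gives the time bound.

Call a hypothesis *accurate* if, for every $x\in\mathcal X$, the fraction of its $\nu$ repetitions giving $w\cdot x<0$ is within $\theta$ of $q(x)$. Each hypothesis uses fresh coins. By Hoeffding's inequality and a union bound, the first $M^*$ hypotheses are all accurate with probability at least $1-\eta$. We assume this and bound the two kinds of mistakes made by these hypotheses.

*Negative examples.* Suppose there are $M_0$ mistakes on negative examples $x^1,\dots,x^{M_0}$. Let $C_t$ and $q_t$ be the values of $C$ and $q$ when $x^t$ arrives. Accuracy gives $q_t(x^t)\le3\theta$. Lemma 4 holds for every fixed sequence, so it holds for this one. What a scout holds before $x^t$ does not depend on $x^t,x^{t+1},\dots$. Therefore
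$$pf\le\sum_{t=1}^{M_0}q_t(x^t)\le3\theta M_0,$$
which contradicts the choice of $\theta$. So there are fewer than $M_0$ such mistakes. They divide time into at most $M_0$ phases.

*Positive examples.* Within a phase, the distribution of $G$ is fixed. Define
$$\phi(G)=1+\ln\big((dQ)^d\operatorname{vol}(G\cap C)\big)$$
if $G$ is alive. Let $\phi=0$ if it is not, or if the scout holds nothing. By (1), $0\le\mathbb E\phi\le1+dB$.

A mistake on a positive $x$ has $q(x)\ge\theta$, and it adds the constraint $w\cdot x\ge0$ to $C$. Suppose this removes a fraction $a$ of $G\cap C$ for an alive $G$. If $G$ stays alive, then $\phi(G)$ falls by $-\ln(1-a)\ge a$. Otherwise it falls by at least $1\ge a$. No polyhedron becomes alive as $C$ shrinks. Hence $\mathbb E\phi$ falls by at least $q(x)\ge\theta$, and a phase has at most $(1+dB)/\theta$ such mistakes.

The total is at most $M_0-1+M_0(1+dB)/\theta<M^*$. ∎

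For $k,Q\le\mathrm{poly}(d)$ we have $\kappa=O(1)$, and the bound is $2^{O(d^{2/3}\log d)}$. For Boolean inputs it is $2^{o(d)}$ whenever $\log k=o(d/\log^2d)$.

## 4 Convex Ranking using Interval Labeled Data

We now return to ranking. As in PRIL, an interval gives a binary label for each boundary outside it.

**Algorithm 3: CRIL.** Keep one copy of Algorithm 1 for each $j=1,\dots,K-1$. At trial $t$:

1. Predict $\hat y^t=1+{}$(the number of copies that predict $+1$ on $x^t$).
2. Give the label $+1$ to the copies $j<y_l^t$ and the label $-1$ to the copies $j\ge y_r^t$. Leave the other copies unchanged.
3. Restart any copy that has made $M^*$ mistakes since its last start. Its $e$-th run uses failure probability $\eta/(2Ke^2)$.

**Theorem 2.** *With probability at least $1-\eta$, for every $T$ and every $k$-polyhedral ranker $h$,*
$$\sum_{t=1}^TL^t(\hat y^t)\le M^*\Big(K-1+\sum_{t=1}^TL^t(h(x^t))\Big).$$
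*In particular, if some such ranker always lies in the given interval, the total loss is at most $(K-1)M^*$. Trial $t$ takes time $K\beta^{O(s)}\log(Kt/\eta)$.*

*Proof.* If $\hat y^t<y_l^t$, at least $y_l^t-\hat y^t$ of the copies $j<y_l^t$ predict $-1$. If $\hat y^t>y_r^t$, at least $\hat y^t-y_r^t$ of the copies $j\ge y_r^t$ predict $+1$. So the loss of CRIL is at most the total number of mistakes of its copies.

The accuracy estimate in Theorem 1 does not use consistency of the labels. By a union bound, all hypotheses in all runs are accurate with probability at least $1-\eta$. On that event, the proof of Theorem 1 shows that each completed run of copy $j$ contains a label that disagrees with the polytope $\mathcal P_j$ of $h$.

Since the polytopes are nested, the number of such disagreements at trial $t$, over all $j$, is exactly $L^t(h(x^t))$. Thus there are at most $K-1+\sum_tL^t(h(x^t))$ runs. Each has at most $M^*$ mistakes. ∎

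## 5 Conclusions

We showed that polytopes with arbitrary real coefficients and very many facets can be learned online in subexponential time over bounded integer inputs. This gives a ranking algorithm for interval labels that needs neither a margin nor parallel boundaries. The result concerns complexity, and the algorithm is not intended for practical use.

We do not know whether the exponent $2/3$ is optimal. For real inputs and about $\sqrt d$ facets, Tiegel (2024) rules out time $2^{o(\sqrt d)}$ under exponential hardness of lattice problems. Our exponent also grows with $\log Q$, so the theorem gives no subexponential bound for inputs of arbitrary precision. It does not settle whether two halfspaces can be learned in polynomial time.

## References

- Alman, J., Patel, S., and Servedio, R. A. Learning functions of halfspaces. arXiv:2603.08700, 2026.
- Antoniuk, K., Franc, V., and Hlaváč, V. V-shaped interval insensitive loss for ordinal classification. *Machine Learning*, 103, 2016.
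- Blum, A. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 23, 1994.
- Crammer, K. and Singer, Y. Pranking with ranking. In *NIPS*, 2001.
- Dyer, M., Frieze, A., and Kannan, R. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38, 1991.
- Helmbold, D. P., Littlestone, N., and Long, P. M. Apple tasting. *Information and Computation*, 161, 2000.
- Kane, D. M., Lovett, S., Moran, S., and Zhang, J. Active classification with comparison queries. In *FOCS*, 2017.
- Kannan, R., Lovász, L., and Simonovits, M. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures & Algorithms*, 11, 1997.
- Klivans, A. R. and Servedio, R. A. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74, 2008.
- Klivans, A. R. and Sherstov, A. A. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 75, 2009.
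- Maass, W. and Turán, G. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, MIT Press, 1994.
- Manwani, N. PRIL: Perceptron ranking using interval labeled data. arXiv:1802.03873, 2018.
- Patel, S. and Vempala, S. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.
- Sherstov, A. A. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 33, 2013.
- Tiegel, S. Improved hardness results for learning intersections of halfspaces. In *COLT*, 2024.
- *Learning intersections of two halfspaces.* arXiv:2612.19653.
- *Subexponential-time agnostic learning of halfspace compositions.* arXiv:2612.42369.
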